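# Benign Overfitting of Median Forests on Manifolds: A Criterion and the Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully grown random forests fit every training label and still predict well, which is commonly attributed to averaging over trees. For median forests this explanation has been proved when the features are uniform on a cube. This paper determines when it holds for features on a $k$-dimensional manifold in $\mathbb R^d$. We describe the shape of the cell around a query point as a reflected random walk and count its degrees of freedom. At almost every point, the excess risk is $(\log n)^{-(s-1)/2+o(1)}$, where the integer $s$ is computed from the linear dependencies among the features on the tangent space. When $s=1$, the risk stays bounded away from zero. This happens on every manifold with $k<d$ after almost every rotation of the axes, and it happens when one appends the sum of the features to uniform data. For full-dimensional data $s=d$, so the known upper bound has the correct exponent.

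## 1 INTRODUCTION

Random forests (Breiman, 2001) are among the standard predictors for tabular data. Their trees are often grown until each leaf holds one observation, and without resampling the forest then interpolates the noisy labels. Wyner et al. (2017) argued that this does little harm, because averaging confines the influence of each label to a tiny region. Forests thus became an early example of what is now called benign overfitting (Bartlett et al., 2020).

The theory behind this explanation is incomplete. Most consistency results rely on subsampling or on large leaves, which rules out interpolation (Scornet et al., 2015; Scornet, 2016). Arnould et al. (2023) proved that the interpolating *median forest* has excess risk $O((\log n)^{-(d-1)/2})$ for uniform features on $[0,1]^d$. The general lower bound for forests with label-independent splits has order $(\log n)^{-(d-1)}$ (Lin and Jeon, 2006). Two questions remain. The first is which exponent is correct. The second is whether interpolation is benign at all when the features are functionally dependent, since both bounds assume a density on $\mathbb R^d$.

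We answer both questions for median forests. One might expect the intrinsic dimension $k$ simply to replace $d$, but this is false. Two trees usually return different labels only if their leaves have very different shapes. The logarithmic widths of a cell perform a random walk, and dependencies among the features pull some of these widths together. The variance of the forest is governed by the number of directions in which the walk can still diffuse.

We make two contributions.

1. We analyze the walk of cell shapes on a manifold. It concentrates near a cone of dimension $s-1$, where it behaves like a reflected Brownian motion.
2. We obtain the exact exponent of the risk and a necessary and sufficient condition for consistency. In particular, the forest is inconsistent on manifolds in general position, however large $k<d$ is.

Section 2 gives the setting, Section 3 studies the walk, and Section 4 states the main theorem with three case studies. Section 5 discusses its scope and Section 6 concludes. The proofs are in the Appendix.

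## 2 Preliminary

**Notations.** Logarithms have base 2, $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ is the maximum norm. For $b\in\mathbb R^d$ and $F\subseteq[d]$, let $b(F)=\sum_{j\in F}b_j$. The *level sets* of vectors $u,v\ge0$ are $U_\tau=\{j:u_j>\tau\}$ and $V_\tau=\{j:v_j>\tau\}$, for $\tau\ge0$. Constants $c,C>0$ do not depend on the sample size and may change between lines. The symbol $\asymp$ means equality up to such factors.

**Settings.** We observe $n=2^N$ independent pairs $(X_i,Y_i)$ with $X_i\sim\mu$ and $Y_i=f(X_i)+\varepsilon_i$. The function $f$ is Lipschitz. The noise is independent of the features, centered, and has variance $\sigma^2\in(0,\infty)$.

**Assumption 2.1.** The law $\mu$ has a positive, locally Lipschitz density on a $k$-dimensional embedded $C^2$ manifold $\mathcal M\subseteq[0,1]^d$ without boundary. Let $\rho_x(F)$ be the dimension of the projection of the tangent space at $x$ onto the coordinates in $F$. The function $\rho_x$ is locally constant in $x$, and $\rho_x(\{j\})=1$ for every $j$.

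The manifold need not be closed or connected, so a relatively closed null set on which ranks drop may be deleted. Locally, $\rho=\rho_x$ is the rank function of a matroid. The *closure* of $F$ is $\{j:\rho(F\cup\{j\})=\rho(F)\}$, and a *flat* is a set equal to its closure. A *basis* of $F$ is a subset whose size and rank both equal $\rho(F)$.

**Median forests.** Fix probabilities $p_1,\dots,p_d>0$. The standard choice is $p_j=1/d$.

> **Algorithm 1: MedianTree**, started at the box $[0,1]^d$
> 1. If the box holds one sample point, return a leaf with its label.
> 2. Draw a coordinate $j\sim p$.
> 3. Cut halfway between the two middle sample values of coordinate $j$ in the box.
> 4. Recurse independently on both sides.

Given the sample, let $W_i(x)$ be the probability that the leaf of $x$ holds $X_i$. The infinite forest $f_n(x)=\sum_iW_i(x)Y_i$ interpolates the data. Its excess risk at $x$ is

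$$
\mathcal R_n(x)=\mathbb E\big(f_n(x)-f(x)\big)^2=\sigma^2\mathcal V_n(x)+\mathbb E\Big(\sum_iW_i(x)\big(f(X_i)-f(x)\big)\Big)^2. \tag{1}
$$

Here $\mathcal V_n(x)=\mathbb E\sum_iW_i(x)^2$ is the probability that two independent trees, grown on the same sample, select the same point for $x$.

**Related analyses.** The exponent $(d-1)/2$ also appears in the variance of centered forests, whose cuts ignore the sample (Klusowski, 2021). Dasgupta and Freund (2008) and Vempala (2012) showed that cell diameters adapt to intrinsic dimension under random projections and random rotations. We need finer control, up to a constant factor in the diameter of a leaf. Treating the node of one fixed point as a random walk on its bounding interval is the technique of Zheng et al. (2025) for one-dimensional isolation trees. Here the walk consists of $d$ interacting widths.

## 3 CELL SHAPES OF MEDIAN TREES

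This section first describes how cuts change a cell, and then identifies the directions in which its shape fluctuates.

### 3.1 The random walk of shapes

A *cell* $K$ is the intersection of $\mathcal M$ with an axis-parallel box. Its width $w_j(K)$ is the length of the smallest interval containing the $j$-th coordinates of its points. We consider cells with positive widths. The *shape* of $K$ is the vector $u\ge0$ whose level set $U_\tau$ is the closure of $\{j:w_j(K)<2^{-\tau}\}$. Define

$$
\kappa(U,F)=\rho(U)+\rho(F)-\rho(U\cup F),\qquad \varphi_F(u)=\int_0^\infty\kappa(U_\tau,F)\,d\tau,\qquad \varphi=\varphi_{[d]}.
$$

These functions of $u$ are Lipschitz. By the greedy algorithm, $\varphi(u)$ is the largest value of $u(B)$ over bases $B$ of $[d]$. In particular, $\varphi(u)\ge\|u\|$.

Let $a_F(K)$ be the $\rho(F)$-dimensional volume of the projection of $K$ onto the coordinates in $F$. The *gap* of $F$ is $\min_{j\in F}u_j-\max_{j\notin F}u_j$. It is infinite for $\emptyset$ and $[d]$.

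**Lemma 3.1.** Every point of $\mathcal M$ has a relatively open neighborhood $O$ in which the following hold for cells $K'\subseteq K\subseteq O$ with shapes $u'$ and $u$.

(a) $w_j(K)\asymp2^{-u_j}$, $\ \mu(K)\asymp2^{-\varphi(u)}$, and $a_F(K)\asymp2^{-\varphi_F(u)}$.

(b) $u'\ge u$ and $\|u'-u\|\le\varphi(u')-\varphi(u)$.

(c) Suppose that $K'$ is one side of a cut of $K$ along $j$, that $q=\mu(K')/\mu(K)\ge1/3$, and that $F$ has gap $g\ge C$ in $u$. Then
$$
\log\frac{a_F(K)}{a_F(K')}=\mathbb I(j\in F)\log\frac1q+O\big(2^{-g}+\operatorname{diam}K\big).
$$

Part (c) says that a group of very narrow coordinates responds only to its own cuts. Countably many neighborhoods $O$ cover $\mathcal M$, so we fix one and take $x\in O$.

Let $K_t$ be the cell of $x$ at depth $t$, and let $u(t)$ be its shape. For a time interval $[t,t']$, let $S_j$ count the cuts along $j$, and write $\Delta\varphi_F=\varphi_F(u(t'))-\varphi_F(u(t))$. Put

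$$
G=\lceil\log^2N\rceil,\qquad\Gamma=G^3,\qquad t_0=\lceil N^{1/3}\rceil,\qquad t_1=N-G.
$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$.

**Theorem 3.2 (Random walk of shapes).** For almost every $x$, we have $\mathbb E\operatorname{diam}K_{t_1}=O(n^{-c})$. Moreover, w.o.p. the following hold for all $t_0\le t\le t'\le t_1$ and all $F$.

- (W0) $K_t\subseteq O$, $\operatorname{diam}K_t\le N^{-2}$, and $|2^t\mu(K_t)-1|\le N^{-2}$.
- (W1) $\varphi(u(t))=t+O(1)$ and $\|u(t')-u(t)\|\le C(t'-t)$.
- (W2) $\Delta\varphi_F\ge S(F)-2G$.
- (W3) $\Delta\varphi_F\le S(F)+C$ if $F$ has gap at least $G$ throughout $[t,t']$.
- (W4) $\|S-(t'-t)p\|\le G\sqrt{t'-t}$.

Thus $\varphi_F$ follows the number of cuts in $F$, except that it can be pushed upward while $F$ is not separated from the other coordinates.

### 3.2 Degrees of freedom of the walk

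**Definition 3.3.** Let $b$ be the unique maximizer of $\sum_jp_j\ln b_j$ over the base polytope
$$
\{b\ge0:\ b(F)\le\rho(F)\text{ for all }F,\ \ b([d])=k\},
$$
and let $\theta_j=p_j/b_j$. A set $F$ is *tight* if $b(F)=\rho(F)$. Two coordinates lie in the same *block* if no tight set contains exactly one of them. The number of blocks is denoted by $s=s(x)$.

The vector $b$ is the lexicographically optimal base of Fujishige (1980), and the blocks form the associated principal partition. The vector $\theta$ will be the velocity of the walk.

**Lemma 3.4.** Tight sets are flats and are closed under union and intersection. Every level set of $\theta$ is tight. Moreover, $s=1$ if and only if
$$
k\,p(F)<\rho(F)\qquad\text{for all }\emptyset\ne F\subsetneq[d]. \tag{2}
$$

Under (2), every proper group of coordinates receives less than its share of cuts per dimension. A group that becomes narrow is therefore caught up by the others.

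**Theorem 3.5 (One block).** Suppose $s=1$. For almost every $x$ and all large $N$, with probability at least $1/2$ we have $\operatorname{diam}K_N\le Cn^{-1/k}$.

For several blocks, let $\mathcal L$ be the space of vectors that are constant on blocks. Let $\mathcal H=\{z\in\mathcal L:\sum_jb_jz_j=0\}$, which has dimension $s-1$.

**Theorem 3.6 (Several blocks).** Suppose $s\ge2$. For almost every $x$:

(i) W.o.p., $\|u(t_1)-t_1\theta-z\|\le C\Gamma$ for some $z\in\mathcal H$ with $\|z\|\le C\Gamma\sqrt N$.

(ii) The shapes $u,u'$ in two independent trees on the same sample satisfy
$$
\Pr\big[\|u(t_1)-u'(t_1)\|\le\Gamma\big]\le N^{-(s-1)/2+o(1)}.
$$

Part (i) leaves about $N^{(s-1)/2}$ possible shapes, and part (ii) shows that the trees do spread over that many.

## 4 OVERFITTING OF MEDIAN FORESTS

**Theorem 4.1.** Under Assumption 2.1, for $\mu$-almost every $x$,
$$
\mathcal R_n(x)=(\log n)^{-(s(x)-1)/2+o(1)}.
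$$
For almost every $x$ with $s(x)=1$, we further have $0<\liminf\mathcal R_n(x)\le\limsup\mathcal R_n(x)\le\sigma^2$. Consequently, $\int\mathcal R_n\,d\mu\to0$ if and only if (2) fails at almost every $x$.

In the terminology of Mallinar et al. (2022), overfitting is tempered for $s=1$ and benign for $s\ge2$. We now examine three cases with $p_j=1/d$. Features are rescaled to $[0,1]$ where needed, which does not affect the trees.

### 4.1 Full-dimensional features

If $k=d$, then $\rho(F)=|F|$, every set is tight, and $s=d$. The risk is therefore $(\log n)^{-(d-1)/2+o(1)}$. The exponent of Arnould et al. (2023) cannot be improved, and it persists pointwise for non-uniform densities. Median forests do not attain the lower bound of Lin and Jeon (2006) when $d\ge2$.

### 4.2 Manifolds in general position

If $k<d$ and $\rho(F)=\min\{|F|,k\}$, then (2) holds and the forest is inconsistent. For example, let $z$ be uniform on $(0,1)^k$ with $k\ge2$. The forest is consistent on the features $(z_1,\dots,z_k)$ and inconsistent on $(z_1,\dots,z_k,z_1+\dots+z_k)$.

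This case is typical. A fixed tangent space is in general position after almost every rotation. By Fubini's theorem, after almost every rotation, general position holds on a relatively open subset of full measure. Hence the forest is inconsistent on almost every rotation of any bounded $C^2$ manifold of dimension $k<d$ with a positive, locally Lipschitz density.

### 4.3 Partially dependent features

On a product of manifolds, each using its own group of features, the optimization in Definition 3.3 separates and the numbers of blocks add up. Product structure is not necessary for consistency, however. For the features $(z_1,z_1^2,z_2,z_1+z_2)$, we have $b_j=1/2$, and the only nontrivial tight set is $\{1,2\}$. Thus a second redundant feature restores the consistency that the first one destroyed. Table 1 collects the examples.

**Table 1:** Excess risk of the interpolating median forest.

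| Features | $s$ | Excess risk |
|---|---|---|
| Density on $\mathbb R^d$ | $d$ | $(\log n)^{-(d-1)/2+o(1)}$ |
| General position, $k<d$ | $1$ | $\Theta(1)$ |
| Product of $r$ manifolds of the previous kind | $r$ | $(\log n)^{-(r-1)/2+o(1)}$ |
| $(z_1,z_2,z_1+z_2)$ | $1$ | $\Theta(1)$ |
| $(z_1,z_1^2,z_2,z_1+z_2)$ | $2$ | $(\log n)^{-1/2+o(1)}$ |

## 5 DISCUSSIONS

**Round cells.** Cells of nearly minimal diameter are desirable for the bias of one tree. Theorem 3.5 shows their cost in an interpolating forest: a constant fraction of the trees choose among a bounded number of nearest neighbors. No number of trees can then remove the noise.

**Limits of the analysis.** The results are asymptotic for a fixed distribution, along sample sizes that are powers of two. We do not quantify how the positive lower limit for $s=1$ depends on $k$, and we do not remove the $o(1)$ from the exponent. The proofs use that each cut nearly halves the mass of its cell. Uniform thresholds and label-dependent splits may lead to a different criterion.

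## 6 CONCLUSIONS

We determined when interpolating median forests are consistent on manifolds and found the exponent of their risk. Both are governed by the number of blocks in the principal partition of the feature matroid. Interpolation is benign exactly when the shape of a cell has a direction in which to diffuse.

## A Proofs in Section 3.1

### A.1 Proof of Lemma 3.1

Near a fixed point, every basis $B$ of $[d]$ gives a chart $y=(x_i)_{i\in B}$, in which $x_j=g_j(y)$ is $C^2$. If $j$ lies in the closure of $B'\subseteq B$, the derivatives of $g_j$ outside $B'$ vanish, so $g_j$ depends only on $y_{B'}$. Take $O$ so small that all constructions below stay inside these charts. In each chart, $\mu$ and the volumes defining $a_F$ have Lipschitz densities bounded above and below.

If $j$ lies in the closure of $F$, it follows that $w_j\le C\max_{i\in F}w_i$. Hence $w_j\asymp2^{-u_j}$.

**Approximation by a polytope.** Let $I_j$ be the closed bounding intervals of $K$. Choose $B$ greedily in order of increasing width, and identify $K$ with its image in $Q=\prod_{i\in B}I_i$. Each $g_j$ depends only on variables of width at most $w_j$. Taylor's formula gives affine functions $\ell_j$ of these variables, with bounded coefficients, such that
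$$
|g_j-\ell_j|\le\epsilon w_j\ \text{ on }Q,\qquad\epsilon=C\operatorname{diam}K.
$$
For $i\in B$ we have $\ell_i=y_i$.

Let $y^\circ$ be the average of $2d$ points of $\overline K$ at which the $d$ coordinates attain their extremes. If $\epsilon\le1/(6d)$, then $\ell_j(y^\circ)$ lies in $I_j$, at distance at least $w_j/(3d)$ from both ends. Let $P=\{y:\ell_j(y)\in I_j\text{ for all }j\}$, and let $P^\pm$ be its dilates about $y^\circ$ by the factors $1\pm4d\epsilon$. Then
$$
P^-\subseteq K\subseteq P^+. \tag{3}
$$

**Part (a).** We have $y^\circ+c\prod_{i\in B}[-w_i,w_i]\subseteq P\subseteq Q$. Thus $\mu(K)\asymp\prod_{i\in B}w_i=2^{-\varphi(u)}$.

For $a_F$, extend a basis $B_0$ of $F$ greedily by increasing width to a basis $B_0\cup B_1$ of $[d]$. Put $\pi=\prod_{i\in B_1}w_i$, so that
$$
-\log\pi=\int_0^\infty\big(\rho(U_\tau\cup F)-\rho(F)\big)d\tau=\varphi(u)-\varphi_F(u).
$$
In this chart, each fiber of $K$ over $y_{B_0}$ has volume at most $\pi$. Hence $\mu(K)\le C\pi a_F(K)$. Conversely, start at any point of $K$ and move each $y_i$, $i\in B_1$, by at most $w_i$. Each coordinate $j$ changes by at most $Cw_j$. The points so obtained have volume at least $c\pi a_F(K)$. They lie in a box with sides $Cw_j$, so the chart $B$ bounds their volume by $C2^{-\varphi(u)}$. This proves (a).

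**Part (b).** Widths decrease and closure is monotone, so $u'\ge u$. For $u_j\le\tau<u'_j$, the set $U'_\tau$ contains the flat $U_\tau$ and the additional element $j$. Its rank is therefore larger by at least one. Integrating over $\tau$ proves (b).

**Part (c).** The functions $\ell_j$ with $j\in F$ depend only on $y'=y_{B\cap F}$. In each $\ell_j$ with $j\notin F$, freeze $y'$ at its value in $y^\circ$. This changes $\ell_j$ by at most $C2^{-g}w_j$ on $Q$. Now (3) holds with $\epsilon=C(2^{-g}+\operatorname{diam}K)$ and with a product $P=P_1\times P_2$ in the variables $(y',y'')$.

If $j\in F$, the cut imposes a condition $y'\in H$. Both $q$ and $a_F(K')/a_F(K)$ then equal $\operatorname{vol}(P_1\cap H)/\operatorname{vol}(P_1)+O(\epsilon)$.

If $j\notin F$, assume by symmetry that $K'$ is the lower side. By (a) and (b), $w_j(K')\ge cw_j$, so the threshold is at least $\min I_j+cw_j$. Pull a minimizer of $g_j$ on $\overline K$ toward $y^\circ$. This gives $(y',y'')\in P^-$ with $\ell_j(y'')\le\min I_j+C\epsilon w_j$. For small $\epsilon$, the whole set $P_1^-\times\{y''\}$ lies in $K'$. Thus $a_F(K')=(1+O(\epsilon))a_F(K)$. $\square$

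For later use, fix $C_0$ such that always $w_j\le C_02^{-u_j}$. For $v\ge0$, define
$$
R_v=\{y\in O:|y_j-x_j|\le C_02^{-v_j}\text{ for all }j\}.
$$
A cell in $O$ that contains $x$ and has shape $u\ge v$ lies in $R_v$. The chart of a basis maximizing $v(B)$ gives
$$
\mu(R_v)\le C2^{-\varphi(v)}. \tag{4}
$$

### A.2 Proof of Theorem 3.2

We may use one coordinate $J_t\sim p$ for all cuts of level $t$, independently across levels. This leaves the joint law of the sample and the path of any fixed $x$ unchanged.

Let $\mu_n$ be the empirical measure. By the relative VC inequalities (see Boucheron et al., 2005), with probability at least $1-1/n$ every box $R$ satisfies
$$
|\mu(R)-\mu_n(R)|\le C\sqrt{\mu_n(R)N/n}+CN/n.
$$
Nodes of depth $t\le t_1$ hold $2^{N-t}\ge2^G$ points. On this event, all of them therefore have mass $(1\pm N^{-2})2^{-t}$.

We first average over $x\sim\mu$, using the side-length argument for median trees of Devroye et al. (1996). The $j$-th sides of all boxes of depth $t$ have total length $2^{t-S_j}$, with $S_j$ counted on $[0,t]$. Since $\mathbb E2^{-S_j}=(1-p_j/2)^t$,
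$$
\int\mathbb E\operatorname{diam}K_t\,d\mu(x)\le C2^{-ct}\qquad(t\le t_1).
$$

Next, take a node $K\subseteq O$ of depth $t$. A point of its projection onto $F$ lies in the projections of at most $2^{t'-t-S(F)}$ descendants of depth $t'$. So at most a fraction $2^{-G}$ of the descendants $K'$ violate
$$
a_F(K')\le2^{G-S(F)}a_F(K). \tag{5}
$$

Let $q_N(x)$ be the probability that the mass estimate fails, that $\operatorname{diam}K_{t_0}>N^{-2}$, or that (5) fails along the path of $x$. Markov's inequality and a union bound give $\int q_N\,d\mu=O(N^{-A})$ for every $A$. Hence, for almost every $x$, the series $\sum_NN^Aq_N(x)$ converges for every integer $A$. The same summation argument gives $\mathbb E\operatorname{diam}K_{t_1}=O(n^{-c})$ almost everywhere.

Since $O$ is open in $\mathcal M$, (W0) follows. Lemma 3.1(a,b) gives (W1), and (5) gives (W2). Summing Lemma 3.1(c) gives (W3), because the errors total $O(N(2^{-G}+N^{-2}))$. Hoeffding's inequality gives (W4). $\square$

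## B Proofs in Section 3.2

### B.1 Proof of Lemma 3.4

Every coordinate belongs to a basis, so the polytope contains a positive vector and $b>0$. If $F$ is tight and $j\notin F$, then $\rho(F\cup\{j\})\ge b(F)+b_j>\rho(F)$. Thus $F$ is a flat. Closure under union and intersection follows from submodularity of $\rho$.

Let $\Theta_\tau$ be the level sets of $\theta$. By first-order optimality, $\sum_j\theta_jb_j\ge\theta(B)$ for every basis $B$. This says that $\int b(\Theta_\tau)d\tau\ge\int\rho(\Theta_\tau)d\tau$, so each $\Theta_\tau$ is tight.

If $s=1$, then $\theta$ is constant, so $b=kp$, and (2) holds because no proper nonempty set is tight. Conversely, under (2) the vector $kp$ is feasible. It maximizes the objective on the larger set $\{b\ge0:b([d])=k\}$, so $b=kp$ and $s=1$. $\square$

### B.2 A drift inequality

Call a tight set *admissible* if it is comparable by inclusion with every level set of $\theta$. Admissible sets are closed under union and intersection. If $\Theta'\subset\Theta$ are consecutive level sets of $\theta$ and $F$ is tight, then $\Theta'\cup(F\cap\Theta)$ is admissible. Thus admissible sets separate the blocks, and their indicators span $\mathcal L$.

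Let $\mathcal C$ be the convex cone generated by these indicators. By closure under union and intersection, it consists exactly of the vectors $v\ge0$ with admissible level sets. It contains $\theta$. We need three facts about $v\in\mathcal C$.

1. If $F$ is tight, then $\varphi_F(v)=\sum_{j\in F}b_jv_j$, because $\kappa(V_\tau,F)=b(V_\tau\cap F)$. In particular, $\varphi_F(\theta)=p(F)$.
2. If $F$ is not tight, then $\varphi_F(\theta)\ge p(F)+c$. Indeed, $\kappa(\Theta_\tau,F)\ge\rho(\Theta_\tau\cap F)\ge b(\Theta_\tau\cap F)$, and the last inequality is strict for $\tau<\min_j\theta_j$.
3. For all $F$ and $T\ge0$, we have $\varphi_F(v+T\theta)=\varphi_F(v)+T\varphi_F(\theta)$. One ordering of the coordinates sorts both $v$ and $\theta$, and $\varphi_F$ is linear on vectors so sorted.

To compare shapes, we use a matroid form of the scalar product of filtrations from Harder–Narasimhan theory (see Cornut, 2018):
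$$
\langle u,v\rangle=\int_0^\infty\!\!\int_0^\infty\kappa(U_\lambda,V_\tau)\,d\lambda\,d\tau=\int_0^\infty\varphi_{V_\tau}(u)\,d\tau.
$$
Put $D(u,v)=\langle u,u\rangle-2\langle u,v\rangle+\langle v,v\rangle$. Expanding $\kappa$ gives
$$
D(u,v)=2\iint_{\lambda>\tau\ge0}\big[\rho(U_\lambda\cup V_\tau)-\rho(V_\tau)+\rho(V_\lambda\cup U_\tau)-\rho(U_\tau)\big]d\lambda\,d\tau.
$$
If all level sets are flats, the integrand is a positive integer exactly when both $\tau$ and $\lambda$ lie between $u_j$ and $v_j$ for some $j$, up to a null set. Otherwise it vanishes. Hence
$$
\|u-v\|^2\le D(u,v)\le C\|u-v\|^2. \tag{6}
$$
The definition also gives the identity
$$
D(u',v)-D(u,v)=D(u',u)+2\int_0^\infty\big(\Delta\varphi_{U_\tau}-\Delta\varphi_{V_\tau}\big)d\tau, \tag{7}
$$
where $\Delta\varphi_F=\varphi_F(u')-\varphi_F(u)$. This integrand vanishes outside a set of measure $d\|u-v\|$.

Let $\Lambda(u)$ be the measure of $\{\tau\ge0:U_\tau\text{ is not tight}\}$.

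**Lemma B.1.** Let $u=u(t)$, $u'=u(t+T)$, and $v\in\mathcal C$. Suppose that (W1) holds on $[t,t+T]$ and that, for some $\eta\ge0$:

- $\Delta\varphi_F\le S(F)+\eta$ whenever $F$ has gap at least $T$ throughout the interval;
- $\Delta\varphi_F\ge S(F)-\eta$ for every level set $F$ of $v$.

Then
$$
D(u',v+T\theta)\le D(u,v)+C\big(\eta+\|S-Tp\|\big)\|u-v\|-cT\Lambda(u)+CT^2.
$$
Moreover, $\sqrt{D(u',v+T\theta)}$ and $\sqrt{D(u,v)}$ differ by at most $CT$. The constants do not depend on $T$.

**Proof.** Apart from a set of $\tau$ of measure $CT$, the set $U_\tau$ keeps a gap of at least $T$. On the exceptional set we use $|\Delta\varphi_F|\le CT$. Since $\int(S(U_\tau)-S(V_\tau))d\tau=\sum_jS_j(u_j-v_j)$, identity (7) gives
$$
D(u',v)-D(u,v)\le2\sum_jS_j(u_j-v_j)+C\eta\|u-v\|+CT^2.
$$
Now apply (7) to the move from $v$ to $v+T\theta$. The three facts give
$$
D(u',v+T\theta)-D(u',v)\le2T\sum_jp_j(v_j-u'_j)-cT\Lambda(u')+CT^2.
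$$
Add the two inequalities, and use $u'\ge u$ and $\Lambda(u')\ge\Lambda(u)-CT$.

For the last claim, bound both integrands in absolute value by $CT$. The total change of $D$ is then at most $CT\sqrt{D(u,v)}+CT^2$ in absolute value. $\square$

### B.3 Proof of Theorem 3.5

Here $\theta_j=1/k$. Put $e_t=\sqrt{D(u(t),t\theta)}$. We choose a large constant $T\ge7$ and then a large constant $h_0\ge T$. Consider the grid of times $t_0,t_0+T,\dots$ not exceeding $N-h_0$.

**Sampling near the leaves.** For $h_0\le h\le N$, consider the integer vectors $v\ge0$ with
$$
\|v-(N-h)\theta\|\le h+1,\qquad\varphi(v)\ge N-h-C_1,
$$
where $C_1$ is a large constant. There are $O(h^d)$ of them, and $n\mu(R_v)\le C2^h$ by (4). On $m$ fixed points, the expected supremum of a Rademacher sum over boxes is at most $C\sqrt m$ (Boucheron et al., 2005). Symmetrization therefore gives
$$
\mathbb E\sup_{R\text{ box}}n\big|(\mu_n-\mu)(R\cap R_v)\big|\le C2^{h/2}.
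$$
The series $\sum_hh^d2^{-h/2}$ converges. So for large $h_0$, with probability at least $0.9$, each of these suprema is at most $2^{h-T}/T$.

Condition on such a sample, and on first $t_0$ cuts for which (W0) holds at time $t_0$. The later coordinates remain independent with law $p$, and $e_{t_0}\le Ct_0$. Stop at the first grid time with $e_t>N-t$.

Suppose that we have not stopped at the grid time $t=N-h$, and that $\mu(K_t)=(1\pm1/T)2^{-t}$. By Lemma 3.1(a), $v=\lfloor u(t)\rfloor$ is one of the vectors above, and $K_t\subseteq R_v$. Hence $\mu(K_{t'})=(1\pm1/T)2^{-t'}$ for all $t'\in[t,t+T]$. By induction, this estimate holds until we stop.

**Negative drift.** Lemma 3.1 now gives the hypotheses of Lemma B.1 for $v=t\theta$, whose level sets are $\emptyset$ and $[d]$, with
$$
\eta=C+CT(2^{-T}+1/T+N^{-2})=O(1).
$$
Since $\varphi(u(t))=t+O(1)$, we have $\Lambda(u(t))=\max_ju_j(t)-\min_ju_j(t)\ge ce_t-C$. Also $\mathbb E\|S-Tp\|\le C\sqrt T$. For large $T$, it follows that before stopping
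$$
\mathbb E[e_{t+T}^2\mid\text{past}]\le e_t^2-cTe_t+CT^2,\qquad|e_{t+T}-e_t|\le CT.
$$
By Jensen's inequality, $e_t$ has drift at most $-cT$ whenever it exceeds a large multiple of $T$. As in Hajek (1982), a second-order expansion of the exponential gives $\lambda>0$, $\gamma<1$ and $C_2$, independent of $h_0$, such that
$$
\mathbb E[\exp(\lambda e_{t+T})\mid\text{past}]\le\gamma\exp(\lambda e_t)+C_2.
$$
Iterating and applying Markov's inequality, the probability of stopping at $t$ is at most
$$
\exp(-\lambda(N-t))\Big(\gamma^{(t-t_0)/T}\exp(C\lambda t_0)+\frac{C_2}{1-\gamma}\Big).
$$
The sum over the grid is at most $o(1)+C\exp(-\lambda h_0)$, which is below $0.1$ for large $h_0$ and $N$.

If we never stop, the last grid time satisfies $e_t\le N-t\le h_0+T$. Lemma 3.1(a) then gives $\operatorname{diam}K_N\le\operatorname{diam}K_t\le Cn^{-1/k}$. $\square$

### B.4 Proof of Theorem 3.6

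We use three published results.

- **Strong approximation** (Zaitsev, 1998). The first $m\ge2$ partial sums of bounded, centered i.i.d. vectors with identity covariance can be coupled with a standard Brownian motion so that the maximal discrepancy exceeds $C\log m+y$ with probability at most $Ce^{-cy}$.
- **Normal reflection** (Tanaka, 1979). Take a closed convex set with nonempty interior and a continuous path starting in it. There is a unique continuous correction $\Psi_0$, of locally bounded variation and starting at zero, such that the corrected path $\tilde Z$ stays in the set and $(\tilde Z-y,d\Psi_0)\le0$ for every $y$ in the set.
- **Heat kernel bound** (see Gyrya and Saloff-Coste, 2011). Normally reflected Brownian motion in a convex cone with nonempty interior in $\mathbb R^r$ has transition density at most $Ct^{-r/2}$.

In Steps 1–3, we work on the event of Theorem 3.2.

**Step 1: The shape stays near $\mathcal C$.** Apply Lemma B.1 with $T=\lceil N^{1/4}\rceil$, $\eta=2G$ and $v=t\theta$, and drop the negative term. For $e_t=\sqrt{D(u(t),t\theta)}$, this gives
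$$
e_{t+T}\le\max\{e_t,T^{3/2}\}+CG\sqrt T.
$$
Hence $\|u(t)-t\theta\|\le C(N^{3/8}+GtN^{-1/8})$, which is $o(t)$ for $t\ge\sqrt N$. From that time on, every level set of $\theta$ has gap at least $c\sqrt N$. Every tight level set of $u(t)$ is therefore admissible.

For such $t$, let $\delta_t=\min_{v\in\mathcal C}D(u(t),v)$. The vector $\int\mathbf 1_{U_\tau}\,\mathbb I(U_\tau\text{ tight})\,d\tau$ lies in $\mathcal C$ and is within $\Lambda(u(t))$ of $u(t)$. So $\sqrt{\delta_t}\le C\Lambda(u(t))$ by (6).

Apply Lemma B.1 to the minimizer with $T=\Gamma$. Since $G\sqrt\Gamma=o(\Gamma)$,
$$
\delta_{t+\Gamma}\le\delta_t-c\Gamma\sqrt{\delta_t}+C\Gamma^2.
$$
At time $\lceil\sqrt N\rceil$ we have $\sqrt{\delta_t}\le C\sqrt N$. This quantity drops by $c\Gamma$ every $\Gamma$ steps until it is $O(\Gamma)$, and it then remains $O(\Gamma)$. Thus, for some $t_2=O(\sqrt N)$, the shape $u(t)$ is within $C\Gamma$ of $\mathcal C$ throughout $[t_2,t_1]$.

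**Step 2: The fluctuation is nearly a reflected walk.** Give $\mathcal L$ the inner product $(z,z')=\sum_jb_jz_jz'_j/\theta_j$, with norm $|\cdot|$. Then $|\theta|=1$ and $\mathcal H=\theta^\perp$. Let $\mathcal C_0$ be the orthogonal projection of $\mathcal C$ onto $\mathcal H$. It is a polyhedral cone with nonempty interior in $\mathcal H$.

Let $v(t)$ be the point of $\mathcal C$ nearest to $u(t)$ in the usual Euclidean distance, and let $Z(t)\in\mathcal C_0$ be its projection. Since $(\theta,v(t))=\varphi(v(t))=t+O(\Gamma)$,
$$
u(t)=t\theta+Z(t)+O(\Gamma)\qquad(t_2\le t\le t_1). \tag{8}
$$

Put $\xi_t=\mathbf 1_A/b(A)$, where $A$ is the block of $J_t$. Then $\mathbb E\xi_t=\theta$ and $(\theta,\xi_t)=1$. Also $\mathbb E(z,\xi_t)^2=|z|^2$ for $z\in\mathcal L$. So $M(t)=\sum_{i\le t}(\xi_i-\theta)$ is a centered random walk in $\mathcal H$ with identity covariance.

Let $\Psi=Z-M$ and $\beta_F(z)=\sum_{j\in F}b_jz_j$. For tight $F$, Fact 1 and (8) give, on any subinterval of $[t_2,t_1]$,
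$$
\beta_F(\Delta\Psi)=\Delta\varphi_F-S(F)+O(\Gamma).
$$
By (W2), this is at least $-C\Gamma$. By (W3), it is at most $C\Gamma$ if $F$ keeps a gap of at least $G$.

We claim that for a fixed linear functional $\Pi$, every subinterval $[a,a']$, and every $y\in\mathcal C_0$,
$$
|\Delta\Psi|\le\Pi(\Delta\Psi)+C\Gamma, \tag{9}
$$
$$
(Z(a)-y,\Delta\Psi)\le C\Gamma|Z(a)-y|+C(\Gamma+\operatorname{osc}Z)(\Gamma+|\Delta\Psi|). \tag{10}
$$
Here $\operatorname{osc}Z$ is the diameter of the path on $[a,a']$.

The functionals $\beta_F$ with $F$ admissible span the dual of $\mathcal L$, so $|z|\le C\sum_F|\beta_F(z)|$. Taking $\Pi=C\sum_F\beta_F$ proves (9).

For (10), write $z=Z(a)$. Let $E=\Theta\setminus\Theta'$ for consecutive level sets of $\theta$, and put
$$
F_\tau=\Theta'\cup\{j\in E:z_j>\tau\},\qquad F'_\tau=\Theta'\cup\{j\in E:y_j>\tau\}.
$$
Both sets are admissible, since $z$ and $y$ differ from elements of $\mathcal C$ by multiples of $\theta$, which is constant on $E$. The contribution of $E$ to $(z-y,\Delta\Psi)$ is a positive constant times
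$$
\int_{\mathbb R}\big(\beta_{F_\tau}(\Delta\Psi)-\beta_{F'_\tau}(\Delta\Psi)\big)d\tau.
$$
The integrand vanishes outside a set of measure $C|z-y|$. If $\tau$ is farther than $C(\Gamma+\operatorname{osc}Z)$ from every $z_j$, then $F_\tau$ keeps a gap of at least $G$, by (8) and Step 1. The integrand is then at most $C\Gamma$. For the remaining $\tau$, it is at most $C|\Delta\Psi|$. This proves (10).

We interpolate $Z$ and $M$ linearly. Their unit increments are $O(\Gamma)$, so (9) and (10) extend to real endpoints.

**Step 3: A modulus of continuity.** We show that any continuous path $Z=M+\Psi$ in $\mathcal C_0$ satisfying (9) and (10) obeys
$$
\operatorname{osc}Z\le C\Gamma\sqrt\ell\quad\text{on intervals of length }\ell\ge1. \tag{11}
$$
Let $\omega=\Gamma\sqrt\ell$, which bounds $\operatorname{osc}M$ by (W4), and let $m$ be a large constant. Start at the left endpoint $a_0$. Let $a_{i+1}$ be the first time after $a_i$ at which $Z$ is at distance $m\omega$ from $Z(a_i)$. Suppose that $a_q$ exists, and put $r_i=|Z(a_i)-Z(a_0)|$.

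By (9), each piece increases $\Pi(Z)$ by at least $(m-C)\omega\ge m\omega/2$. Hence $r_q\ge cqm\omega$. By (10) with $y=Z(a_0)$,
$$
r_{i+1}^2\le r_i^2+C\omega r_i+Cm^2\omega^2,
$$
so $r_q\le C(q+m\sqrt q)\omega$. The constants do not depend on $m$. For large $m$, the two bounds force $q=O(1)$, which proves (11).

Since $|Z(t_2)|\le C\sqrt N$, equations (8) and (11) prove part (i).

**Step 4: Comparison with reflected Brownian motion.** Fix an interval $[a,a+\ell]\subseteq[t_2,t_1]$ with integer endpoints. Couple the increments of $M$ on it with a Brownian motion, independently of the sample and of all other cuts. W.o.p., the discrepancy is at most $\Gamma$ at all real times of the interval. Let $\tilde Z$ be the normal reflection of this Brownian motion in $\mathcal C_0$, started at $Z(a)$, with correction $\Psi_0$.

The increments of $\Psi_0$ lie in the dual cone of $\mathcal C_0$. For admissible $F$, we have $\beta_F=(\theta\mathbf 1_F,\cdot)$, and the coordinatewise product $\theta\mathbf 1_F$ lies in $\mathcal C$. So $\beta_F(\Psi_0)$ is nondecreasing, and the variation of $\Psi_0$ on any interval is at most $\Pi(\Delta\Psi_0)$. Together with $(\tilde Z-y,d\Psi_0)\le0$, this shows that $\tilde Z$ and $\tilde\Psi=\tilde Z-M$ satisfy (9) and (10), and hence (11), w.o.p.

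Split the interval into $\lceil\ell^{2/5}\rceil$ equal pieces. On each, the oscillations of $Z,\tilde Z,\Psi,\tilde\Psi$ are at most $C\Gamma\ell^{3/10}$. Apply (10) to each path, with $y$ the position of the other at the start of the piece. Since $Z-\tilde Z=\Psi-\tilde\Psi$, we get
$$
\Delta|Z-\tilde Z|^2\le C\Gamma|Z-\tilde Z|+C\Gamma\ell^{3/10}\big(\Gamma+|\Delta\Psi|+|\Delta\tilde\Psi|\big).
$$
By (9), the linearity of $\Pi$, and (11), the last brackets sum to at most $C\Gamma\sqrt\ell$. The largest value $r$ of $|Z-\tilde Z|$ at the ends of the pieces therefore satisfies $r^2\le C\Gamma\ell^{2/5}r+C\Gamma^2\ell^{4/5}$. Thus, w.o.p.,
$$
|Z(a+\ell)-\tilde Z(a+\ell)|\le C\Gamma\ell^{2/5}. \tag{12}
$$

**Step 5: The collision probability.** Let $z^*$ be the value of $Z(t_1)$ for the second tree. Fix an integer $I$, and put $\ell_0=\lfloor N/2\rfloor$ and $\ell_{i+1}=\lfloor\ell_i^{4/5}\rfloor$. Apply Step 4 separately on the consecutive intervals $[t_1-\ell_i,\,t_1-\ell_{i+1}]$, for $0\le i<I$.

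Suppose that $\|u(t_1)-u'(t_1)\|\le\Gamma$ and that all the overwhelming events above hold. By (8), (11) and (12), each of the $I$ reflected motions ends within $C\Gamma\sqrt{\ell_{i+1}}$ of $z^*$.

Condition only on the sample, the second tree, and everything before the $i$-th interval. By the heat kernel bound, the $i$-th motion ends in this ball with probability at most $C\Gamma^{s-1}(\ell_{i+1}/\ell_i)^{(s-1)/2}$. Multiplying these bounds gives, for every $A$,
$$
\Pr\big[\|u(t_1)-u'(t_1)\|\le\Gamma\big]\le(C\Gamma^{s-1})^I\,N^{-(1-(4/5)^I)(s-1)/2}+O(N^{-A}).
$$
Since $\Gamma=N^{o(1)}$ and $I$ is arbitrary, part (ii) follows. $\square$

## C Proof of Theorem 4.1

The selected sample point and $x$ both lie in $K_{t_1}$. By Jensen's inequality and Theorem 3.2, the second term of (1) is $O(n^{-c})$ for almost every $x$. It remains to estimate $\mathcal V_n(x)$, which is at most one.

For any set $\mathcal I$ of indices determined by the sample, the Cauchy–Schwarz inequality gives
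$$
\Pr[\text{the tree selects an index in }\mathcal I]^2=\Big(\mathbb E\sum_{i\in\mathcal I}W_i(x)\Big)^2\le\mathbb E|\mathcal I|\cdot\mathcal V_n(x). \tag{13}
$$

**One block.** Let $\mathcal I$ index the sample points within distance $Cn^{-1/k}$ of $x$. Then $\mathbb E|\mathcal I|=O(1)$. Theorem 3.5 and (13) give $\mathcal V_n(x)\ge c$.

**The shape determined by a sample point.** Now let $s\ge2$. For $X_i$ near $x$, let $u^{(i)}$ be the shape of the cell cut out by the smallest closed box containing $x$ and $X_i$.

By (4) and a union bound, w.o.p. no sample point lies in any $R_v$ with $v\in\{0,\dots,2N\}^d$ and $\varphi(v)\ge N+G$. Apply this to $\lfloor u^{(i)}\rfloor$, truncated at $2N$. Since $\varphi(v)\ge\|v\|$, no entry is in fact truncated, and $\varphi(u^{(i)})\le N+G+k$.

If the tree selects $X_i$, the cell just defined lies in $K_{t_1}$. Lemma 3.1(b) and (W1) then give, w.o.p.,
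$$
\|u^{(i)}-u(t_1)\|\le2G+C. \tag{14}
$$

**Upper bound.** Outside an event of probability $O(N^{-A})$ for every $A$, two trees that select the same point have shapes within $4G+C\le\Gamma$ of each other, by (14). Theorem 3.6(ii) gives $\mathcal V_n(x)\le N^{-(s-1)/2+o(1)}$.

**Lower bound.** By Theorem 3.6(i) and (14), w.o.p. the vector $\lfloor u^{(i)}\rfloor$ of the selected point lies in a deterministic set $\mathcal A$ of at most $C\Gamma^dN^{(s-1)/2}$ integer vectors. Following Lin and Jeon (2006), note also that the box spanned by $x$ and the selected point contains no other sample point. Let $\mathcal I$ index the points near $x$ that have both properties.

Fix $v\in\mathcal A$. A point with $\lfloor u^{(i)}\rfloor=v$ lies in $R_v$, and its spanned cell has mass at least $c2^{-\varphi(v)}$ by Lemma 3.1(a). The expected number of such points in $\mathcal I$ is therefore at most
$$
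Cn2^{-\varphi(v)}\exp\big(-c(n-1)2^{-\varphi(v)}\big)\le C.
$$
Hence $\mathbb E|\mathcal I|\le C\Gamma^dN^{(s-1)/2}$, and (13) gives $\mathcal V_n(x)\ge c\,\Gamma^{-d}N^{-(s-1)/2}$.

**Integrated risk.** The risks $\mathcal R_n(x)$ are uniformly bounded. If $s(x)\ge2$ almost everywhere, their integral tends to zero by dominated convergence. Otherwise, Fatou's lemma shows that the integral has a positive lower limit. Lemma 3.4 turns this into the criterion stated in terms of (2). $\square$
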